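# Sharp Convergence Exponents of the Interior Projected-Like Subgradient Method for Skew Polyhedral Mixed Variational Inequalities with Algebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior projected-like subgradient method with a Euclidean induced distance is studied on mixed variational inequalities in $\mathbb R^n$ that have a skew-symmetric affine operator, a piecewise affine convex term, polyhedral constraints, and algebraic (for example, rational) coefficients. We construct examples that give two lower bounds, for an open set of starting points and all small square-summable steps that are nonincreasing up to a constant factor. For $n\ge4$, the averages cannot approach their limit at the rate $o(l^{-1/(\lfloor n/2\rfloor+1)})$. For $n\ge3$, no fixed piecewise smooth averaging window gives the gap $o(l^{-1/2-1/(2\lceil n/2\rceil+2)})$. Conversely, explicit steps and weights attain both exponents, up to an arbitrarily small loss, on every solvable problem of the class. The upper bounds have run-dependent constants, and the one for the gap requires a bounded constraint set.

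## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, let $F:\mathbb R^n\to\mathbb R^n$ be monotone, and let $f:\mathbb R^n\to\mathbb R$ be convex. We consider the mixed variational inequality (MVI), which asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle+f(x)-f(x^*)\ge0,\quad\forall x\in X. \tag{1}$$

Its solution set is written SOL, and accuracy is measured by the gap function

$$\gamma(z)=\sup_{\xi\in X}\{\langle F(\xi),z-\xi\rangle+f(z)-f(\xi)\}. \tag{2}$$

We call the problem *skew polyhedral* if $F$ is affine with skew-symmetric linear part, $f$ is a maximum of finitely many affine functions, and $X$ is a polyhedron. Matrix games and the optimality systems of linear programs are special cases.

Bruck [1] proved that the step-weighted averages $z^l$ of the projected subgradient iteration converge. Auslender and Teboulle [2] replaced the projection by an interior projection-like map, and Tang and Wang [3] carried this method over to (MVI). Theorem 15 of [3] shows that $z^l$ converges to a solution $z^\infty$ when the induced distance is Euclidean, but gives no rate. Theorem 20 of [3] gives $\gamma(z^l)=O(1/\sum_{k\le l}\theta_k)$ for square-summable step parameters $\theta_k$. This bound never reaches $l^{-1/2}$, the dimension-free barrier for subgradient methods [4].

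Two questions remain for a fixed problem in $\mathbb R^n$. How fast does $z^l$ approach $z^\infty$? How small can the gap be made by changing the steps and the weights? For a skew polyhedral problem on a polytope, Hoffman's bound [5] gives $\operatorname{dist}(z^l,\mathrm{SOL})=O(\gamma(z^l))$, so one might expect the exponent $1/2$ in both cases. We show that for such problems with algebraic data the exponents are as follows.

| Quantity | Dimension | Best exponent of $1/l$ |
|---|---|---|
| Distance from $z^l$ to $z^\infty$ | $n\ge4$ | $\dfrac1{\lfloor n/2\rfloor+1}$ |
| Gap of a windowed average | $n\ge3$ | $\dfrac12+\dfrac1{2\lceil n/2\rceil+2}$ |

The lower bounds (Theorem 11) cover every proximal distance with a Euclidean induced distance and every fixed piecewise smooth window. They require square-summable steps that are nonincreasing up to a constant factor. The upper bounds (Theorem 14) lose an arbitrarily small amount in the exponent, and their constants depend on the run.

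The reason for these exponents is that the iterates approach a rotation with $r$ frequencies along a kink of $f$. If the amplitude exceeds a critical value by $\delta$, they leave the kink about once per time $\delta^{-(r-1)/2}$, and each departure removes only about $\delta^2$ of the excess. Longer steps make time pass faster, but they also create new excess.

Faster rates are known for other iterations on matrix games: optimistic gradient descent-ascent converges linearly [6], and the alternating method has gap $O(1/l)$ [7, 8]. The work closest in mechanism is [7], which relates energy decay to collisions with the boundary and proves that their total effect is finite when an interior equilibrium exists. Here we determine how fast the corresponding tail decays. Nonuniform averaging for saddle problems is studied in [9]. The picture of a limiting isometric motion comes from [10], and smooth windows are a known device for averaging quasiperiodic orbits [11]. To our knowledge, neither exponent above has appeared before.

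## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. For $\psi\in\mathbb R^j$, let $|\psi|_{\mathbb T}=\operatorname{dist}(\psi,2\pi\mathbb Z^j)$.

*Definition 1.* Let $X=\overline\Omega\cap V$, with $\Omega$ open and convex and $V$ affine. Let $d$ be a proximal distance with induced distance $H(x,y)=\nu\|x-y\|^2$, in the sense of Definitions 3 and 8 and condition (30) of [3]. The projection-like map is

$$p(g,x)=\operatorname*{argmin}_{\xi\in V}\{\langle g,\xi\rangle+d(\xi,x)\},\qquad x\in\Omega\cap V.$$

*Remark 2.* Our estimates use only the fact that $x^+=p(g,x)$ lies in $X$ and satisfies (see [3, (20)])

$$\langle g,x^+-\xi\rangle\le\nu\|\xi-x\|^2-\nu\|\xi-x^+\|^2,\quad\forall\xi\in X. \tag{3}$$

The logarithmic-quadratic distance is the standard example. The Euclidean projection $P_X(x-g)$ satisfies (3) with $\nu=1/2$, so it is covered as well.

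*Definition 3.* A *window* is a probability density $\chi$ on $[0,1]$ with finitely many pieces, each $C^1$ up to its endpoints. We extend it by zero and put $\chi_T(t)=\chi(t/T)/T$.

**Lemma 4.** *Let the coordinates of $\beta\in\mathbb R^j$ be algebraic and linearly independent over $\mathbb Q$, and let $\kappa>j-1$. There are $c,C>0$ such that:*

(i) (Schmidt [12]) *$|\langle k,\beta\rangle|\ge c\|k\|^{-\kappa}$ for all $k\in\mathbb Z^j\setminus\{0\}$;*

(ii) (from (i), by Theorem D of [13]) *for $\psi\in\mathbb R^j$ and $0<\rho\le1$, every interval of length $C\rho^{-\kappa}$ contains an $s$ with $|s\beta-\psi|_{\mathbb T}\le\rho$.*

**Lemma 5.** *Let $A$ be skew-symmetric with algebraic eigenvalues and rank at most $2r$, where $r\ge1$. Let $\kappa>r-1$, let $\ell$ be a linear form, and let $y$ range over a bounded set. There are $c,C>0$ such that, for $0<\delta\le1$, every interval of length $C\delta^{-\kappa/2}$ contains an interval of length $c\sqrt\delta$ on which*

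$$\ell(e^{-sA}y)\ge\sup_{s'\in\mathbb R}\ell(e^{-s'A}y)-\delta/2.$$

*Proof.* The case $A=0$ is trivial. Otherwise let $\beta_1,\dots,\beta_j$, $j\le r$, be a basis of the additive group generated by the frequencies of $A$. Then $\ell(e^{-sA}y)=\Phi_y(s\beta)$, where $\Phi_y$ is a trigonometric polynomial whose second derivatives are bounded uniformly in $y$. Hence $\Phi_y\ge\max\Phi_y-\delta/2$ on a ball of radius $c\sqrt\delta$. Apply Lemma 4(ii) to the concentric ball of half that radius. $\square$

The next lemma is Perron's classical norm argument [14].

**Lemma 6.** *Let $\omega_j=2^{(j-1)/r}$, $1\le j\le r$. If $|s\omega|_{\mathbb T}\le\rho\le1$, then $|s|\le\rho$ or $|s|\ge c\rho^{-(r-1)}$, where $c$ depends only on $r$.*

*Proof.* Choose $k\in\mathbb Z^r$ with $\|s\omega-2\pi k\|\le\rho$. If $k=0$, then $|s|\le\rho$. Otherwise $|s|\ge c$. Put $\vartheta=2^{1/r}$. The nonzero algebraic integer $\sum_jk_j\vartheta^{r-j}$ has the conjugates

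$$\sum_jk_j(u\vartheta)^{r-j}=\frac{s\vartheta^{r-1}}{2\pi}\sum_ju^{r-j}+O(\rho),\qquad u^r=1.$$

The last sum vanishes unless $u=1$. The product of the conjugates is a nonzero integer, so $1\le C|s|\rho^{r-1}$. $\square$

## 3. Sharp Convergence Exponents of the Method

We work with the following class of problems.

**Assumption A.**

(A₁) SOL is nonempty.

(A₂) $F(x)=Mx+q$ with $M^T=-M$, $f$ is a maximum of finitely many affine functions, and $X$ is a polyhedron.

(A₃) The entries of $M$, of the gradients of those affine functions, and of the constraint normals of $X$ are algebraic numbers.

**Algorithm 7** (Algorithm 11 of [3]).

*Initialization.* Choose $x^1\in\Omega\cap V$.

*Iteration Step.* Choose $v^k\in\partial f(x^k)$ and $\lambda_k>0$, and set

$$g^k=F(x^k)+v^k,\qquad x^{k+1}=p(\lambda_kg^k,x^k).$$

Put $h_k=\lambda_k/(2\nu)$, $t_0=0$, and $t_k=h_1+\dots+h_k$. Let $h(t)=h_k$ on $[t_{k-1},t_k)$ and $\tau(t)=\int_t^\infty h$, so that $\tau(t_l)=\sum_{k>l}h_k^2$. For a window $\chi$ and an integer $m\ge2$, define

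$$z_\chi^l=\sum_{k=1}^l\Big(\int_{t_{k-1}}^{t_k}\chi_{t_l}\Big)x^k,\qquad\alpha_m=\frac12+\frac1{2m+2}.$$

*Remark 8.* The window $\chi=1$ gives the average $z^l$ of [3]. In all runs below, $z^\infty=\lim z^l$ exists by Theorem 15 of [3], or by [1] for the Euclidean projection.

**Lemma 9.** *Write $x^{k+1}=x^k-h_kg^k-b^k$. Then*

$$\|x^{k+1}-x^k\|\le2h_k\|g^k\|,\qquad\langle b^k,\xi-x^{k+1}\rangle\le2h_k^2\|g^k\|^2,\quad\forall\xi\in X.$$

*Proof.* With $\Delta=x^{k+1}-x^k$, inequality (3) reads $\langle b^k,\xi-x^{k+1}\rangle\le\frac12\|\Delta\|^2$. The choice $\xi=x^k$ gives $\frac12\|\Delta\|^2\le-h_k\langle g^k,\Delta\rangle$. Both claims follow. $\square$

For the lower bounds we impose the following conditions, with parameters $\varepsilon>0$ and $\Lambda\ge1$.

**Assumption B.**

(B₁) $\sum h_k=\infty$ and $\sum h_k^2\le\varepsilon^2$.

(B₂) $h_k\le\Lambda h_j$ whenever $k\ge j$.

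*Example 10.* Let $m\ge2$ and $r=m-1$, and take $\omega$ from Lemma 6. Write $x=(\zeta,a,w)\in\mathbb C^r\times\mathbb R\times\mathbb R=\mathbb R^{2m}$, put $G(x)=a+\operatorname{Re}\sum_j\zeta_j$, and define

$$F(x)=\big((-i\omega_j\zeta_j+\varepsilon w)_{j\le r},\ \varepsilon w,\ -\varepsilon G(x)\big),\qquad f(x)=\varepsilon r\max\{w,-2w\}.$$

In dimension $2m-1$, delete the coordinate $a$ and its component of $F$, and read $a=0$ below. In dimensions above $2m$, add coordinates that do not enter $F$ or $f$ and in which $F$ vanishes. In each case $F$ is linear and skew-symmetric, and the coefficients are algebraic when $\varepsilon$ is rational. Let $\bar x$ be the point with $\zeta=(1+\varepsilon,1,\dots,1)$ and all other coordinates zero.

**Theorem 11.** *Let $m\ge2$, $n\ge2m-1$, and $\Lambda\ge1$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $\Lambda$. Suppose that $X$ contains the ball of radius $\varepsilon^{-2}$ about $0$. Consider any run of Algorithm 7 on Example 10 that satisfies Assumption B and $\|x^1-\bar x\|<\varepsilon^2$.*

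(a) *If $n\ge2m$, then $d_l=\operatorname{dist}(z^\infty,\operatorname{conv}\{x^1,\dots,x^l\})$ satisfies*

$$d_l\ge c\Big(t_l^{-2/m}+\sum_{k>l}h_k^2\Big)\ \text{ for all large }l,\qquad\limsup_{l\to\infty}\,l^{1/(m+1)}d_l>0.$$

(b) *For every window $\chi$, one has $\limsup_{l\to\infty}l^{\alpha_m}\gamma(z_\chi^l)>0$.*

*Proof.* There are five steps. In Steps 1–4, the constants depend only on $n$ and $\Lambda$, and not on $\varepsilon$.

*Step 1: the iterates stay near a rotation.* Let $\xi(t)$ have $\zeta_j=e^{i\omega_jt}$ and all other coordinates zero. Since $|G(\xi(t))|\le r$, we have $-\dot\xi\in(F+\partial f)(\xi)$.

Suppose that $\|x^k-\xi(t_{k-1})\|\le1$. Then $\|g^k\|\le C$, and $X$ contains the ball of radius $\varepsilon^{-2}/2$ about $x^{k+1}$. Lemma 9 gives $\|b^k\|\le C\varepsilon^2h_k^2$. Therefore

$$x^{k+1}-\xi(t_k)=x^k-\xi(t_{k-1})-h_k\big(g^k+\dot\xi(t_{k-1})\big)+O(h_k^2),$$

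and monotonicity yields

$$\|x^{k+1}-\xi(t_k)\|^2\le\|x^k-\xi(t_{k-1})\|^2+Ch_k^2.$$

By induction, $\|x^k-\xi(t_{k-1})\|\le C\varepsilon$ for all $k$. Thus $|\zeta_j^k|=1+O(\varepsilon)$ and $a^k,w^k=O(\varepsilon)$. Up to errors $O(\varepsilon^2h_k^2)$, the iteration is

$$\begin{aligned}\zeta_j^{k+1}&=(1+ih_k\omega_j)\zeta_j^k-\varepsilon h_kw^k,\\ a^{k+1}&=a^k-\varepsilon h_kw^k\qquad(\text{if }n\ge2m),\\ w^{k+1}&=w^k+\varepsilon h_k\big(G(x^k)-v_k\big).\end{aligned} \tag{4}$$

Here $v_k\in[-2r,r]$, with $v_k=r$ if $w^k>0$ and $v_k=-2r$ if $w^k<0$.

Since $\langle g^k,x^k\rangle=f(x^k)\ge\varepsilon|w^k|$, we also have

$$\|x^{k+1}\|^2\le\|x^k\|^2-2\varepsilon h_k|w^k|+Ch_k^2.$$

Put $w(t)=w^k$ on $[t_{k-1},t_k)$. It follows that

$$D(t):=\varepsilon\int_t^\infty|w|<\infty.$$

Moreover $w^k\to0$, because its increments are $O(h_k)$.

Define the *excess* $e^k=\sum_j|\zeta_j^k|+a^k-r$ and the phases $\psi_j^k=\arg\zeta_j^k$, lifted to $\mathbb R$ with small increments. Interpolate both linearly, with the values of index $k$ taken at time $t_{k-1}$. Since $|1+ih_k\omega_j|-1$ is comparable to $h_k^2$, (4) gives, almost everywhere,

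$$ch-C\varepsilon|w|\le\dot e\le Ch+C\varepsilon|w|,\qquad\|\dot\psi-\omega\|\le C(h+\varepsilon|w|). \tag{5}$$

Furthermore, $e=O(\varepsilon)$, $e(0)\ge\varepsilon/2$, and

$$G(x^k)-r=e^k-\sum_j|\zeta_j^k|(1-\cos\psi_j^k). \tag{6}$$

*Step 2: a pointwise bound on $w$.* Put $\bar h(t)=\sup_{s\ge t}h(s)$ for $t\ge0$, so that $h\le\bar h\le\Lambda h$. For $t<0$, put $\bar h(t)=\varepsilon$ and $e(t)=e(0)$. We claim that, whenever $\delta\ge0$ and $\delta\ge\sup_{[t-1,t]}e$,

$$-C\varepsilon\bar h(t-1)\le w(t)\le C\varepsilon\bar h(t-1)+C\varepsilon\delta^{3/2}\,\mathbf 1_{\{|\psi(t)|_{\mathbb T}\le C\sqrt\delta\}}. \tag{7}$$

First note that, for $0\le s\le t$ and $L=t-s\le1$,

$$\int_s^t|\psi|_{\mathbb T}^2\ge cL\big(L^2+|\psi(t)|_{\mathbb T}^2\big). \tag{8}$$

Indeed, $\dot\psi_1\in[1/2,2]$, so the integral is at least $cL^3$. Since $\psi$ is Lipschitz, we also have $L|\psi(t)|_{\mathbb T}^2\le2\int_s^t|\psi|_{\mathbb T}^2+CL^3$.

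Let $t\in[t_{k-1},t_k)$ and $w^k>0$. Take the least $j$ such that $w^j,\dots,w^k$ are all positive, and put $s=t_{j-1}$. With $h_0=\varepsilon$, we have $w^j\le C\varepsilon h_{j-1}$. Summing (4) and using (6), we obtain

$$w(t)\le C\varepsilon(h_{j-1}+h_k)+\varepsilon\int_s^t\big(e-c|\psi|_{\mathbb T}^2+Ch\big).$$

If $t-s\ge1/2$, the same estimate at time $s+1/2$, together with (8), gives $w(s+1/2)\le\varepsilon(C\varepsilon-c)<0$, a contradiction. Hence $L=t-s<1/2$, and $h_{j-1},\dots,h_k\le\bar h(t-1)$. By (8),

$$w(t)\le C\varepsilon\bar h(t-1)+\varepsilon L\big(\delta-cL^2-c|\psi(t)|_{\mathbb T}^2\big).$$

The last term is positive only if both $L$ and $|\psi(t)|_{\mathbb T}$ are at most $C\sqrt\delta$. This proves the upper bound in (7).

A run of negative values starts at some $w^j\ge-C\varepsilon h_{j-1}$. Each step $k$ of the run increases $w$ by at least $\varepsilon h_k/2$, because $G+2r\ge r-C\varepsilon$. The run therefore lasts for time $O(\varepsilon)$, and the lower bound follows.

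*Step 3: the excess stays positive.* For integers $N\ge0$, put

$$J_N=\varepsilon\int_N^{N+1}|w|,\qquad S_N=\sup_{[N-1,N+1]}|e|,\qquad J_{-1}=0.$$

By (7) and (5),

$$J_N\le C\varepsilon^2\big(\bar h(N-1)+S_N\big),\qquad S_N\le|e(N)|+C\big(\bar h(N-1)+J_{N-1}+J_N\big).$$

Absorbing $J_N$, and then integrating (5) with the help of (B₂), we obtain

$$\begin{aligned}J_N&\le C\varepsilon^2\big(|e(N)|+\bar h(N-1)+J_{N-1}\big),\\ e(N+1)&\ge e(N)+c_1\bar h(N+1)-CJ_N,\end{aligned} \tag{9}$$

for some $c_1\in(0,1/2]$. We show by induction that

$$e(N)\ge c_1\bar h(N),\qquad e(N)\ge\tfrac12e(N-1),\qquad J_{N-1}\le\varepsilon e(N-1). \tag{10}$$

These hold for $N=0$, and the first also holds for $N=-1$. If they hold up to $N$, the first line of (9) gives $J_N\le C\varepsilon^2e(N)\le\varepsilon e(N)$. The second line then gives $e(N+1)\ge e(N)/2+c_1\bar h(N+1)$. This proves (10), and also $S_N\le Ce(N)$.

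By (5), both $e(t)$ and $\psi(t)-t\omega$ converge. Suppose that $e(\infty)>0$. The $\omega_j$ are rationally independent, so Kronecker's theorem and (6) give arbitrarily late intervals of a fixed length on which $G(x^k)-r\ge e(\infty)/2$. On each of them $w$ increases by a fixed amount, contradicting $w^k\to0$. Hence $e(\infty)=0$.

Integrating (5) from $N$ to infinity now gives $e(N)+\tau(N)\le CD(N)$. For $t\ge0$ and $N=\lceil t\rceil$, (10) shows that $\bar h\le Ce(N)$ on $[t-1,N]$ and that $\sup_{s\ge t-1}e(s)\le C\sup_{N'\ge N}e(N')$. Consequently

$$0<\sup_{s\ge t-1}e(s)+\int_{t-1}^\infty\bar h\le C_1D(t),\qquad\forall t\ge0. \tag{11}$$

Combining this with the lower bound in (7), we get

$$\varepsilon\int_t^\infty w\ge(1-C\varepsilon^2)D(t)\ge\tfrac34D(t). \tag{12}$$

*Step 4: $D$ decays slowly.* Let $t$ be large, $\delta=C_1D(t)$, and $T=D(t)^{-m/2}$. By (5) and (11),

$$\|\psi(s)-\psi(t)-(s-t)\omega\|\le C\delta,\qquad\forall s\ge t.$$

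Let $Z$ be the set of $s\in[t,t+T]$ with $|\psi(s)|_{\mathbb T}\le C\sqrt\delta$, where $C$ is the constant in (7). By Lemma 6, any two points of $Z$ are at distance at most $C\sqrt\delta$ or at least $c\delta^{-(r-1)/2}$. Since $m=r+1$,

$$|Z|\le C\sqrt\delta\,\big(1+T\delta^{(r-1)/2}\big)\le C\delta^{-1/2}.$$

It follows from (7) and (11) that

$$D(t)-D(t+T)\le C\varepsilon^2\big(\delta+\delta^{3/2}|Z|\big)\le D(t)/2.$$

Given a large $t'$, choose $t<t'$ with $D(t)=3D(t')$. The last inequality forces $t'>t+D(t)^{-m/2}$. Thus

$$D(t')\ge\tfrac13(t')^{-2/m}\quad\text{for all large }t'. \tag{13}$$

There are arbitrarily large $T$ with $D(T/4)\le8D(T)$, since otherwise $D(T)=O(T^{-3/2})$, contrary to (13). Choosing $t_N\in[T/2,T]$, we get infinitely many $N$ with $D(t_N/2)\le8D(t_N)$. The Cauchy–Schwarz inequality gives

$$(t_N/2)^2\le\tau(t_N/2)\int_0^{t_N}\frac{dt}{h(t)}=N\tau(t_N/2).$$

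Together with (11) and (13), this yields

$$t_N^{-2/m}+t_N^2/N+\tau(t_N)\le CD(t_N)\quad\text{for infinitely many }N. \tag{14}$$

*Step 5: conclusion.* (a) By (4), (11), and (12), $a^k$ has a limit $a^\infty$, and $a^k-a^\infty\ge D(t_{k-1})/2$ for every $k$. The $a$-coordinate of $z^\infty$ is $a^\infty$. Hence $d_l\ge D(t_l)/2$, and the first claim follows from (11) and (13). The second follows from (14), because

$$\big(t_N^{-2/m}\big)^{m/(m+1)}\big(t_N^2/N\big)^{1/(m+1)}=N^{-1/(m+1)}.$$

(b) Put $\hat w(T)=\int\chi_Tw$. Taking $\xi=0$ in (2) gives $\gamma(z_\chi^l)\ge\varepsilon|\hat w(t_l)|$.

If $\chi(0+)>0$, dominated convergence and (12) give $T\hat w(T)\to\chi(0+)\int_0^\infty w>0$. Since $t_l\le\varepsilon\sqrt l$ and $\alpha_m>1/2$, the claim follows.

Otherwise $\chi(s)=O(s)$, and Fubini's theorem and (12) give

$$\varepsilon\int_T^\infty\hat w=\int_0^1\frac{\chi(s)}s\Big(\varepsilon\int_{sT}^\infty w\Big)ds\ge\tfrac34D(T).$$

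As $\chi$ has bounded variation, $\|\chi_T-\chi_{T'}\|_{L^1}\le C_\chi(T'-T)/T$ for $T'\ge T$. Since $w$ is bounded, for large $N$ we obtain

$$\sum_{l>N}h_l\gamma(z_\chi^l)\ge\tfrac34D(t_N)-C_\chi\frac{\tau(t_N)}{t_N}\ge\tfrac12D(t_N). \tag{15}$$

On the other hand,

$$l^{-\alpha_m}=(t_l/l)^{\alpha_m}\big(t_l^{-1-2/m}\big)^{1-\alpha_m}\le t_l/l+t_l^{-1-2/m}.$$

Write $t_l/l\le t_N/l+(t_l-t_N)/(l-N)$ and apply the Cauchy–Schwarz and Hardy inequalities. This gives

$$\sum_{l>N}h_ll^{-\alpha_m}\le\sqrt{\tau(t_N)}\Big(\frac{t_N}{\sqrt N}+2\sqrt{\tau(t_N)}\Big)+\frac m2t_N^{-2/m}.$$

For the indices in (14), the right side is at most $CD(t_N)$. Hence $\gamma(z_\chi^l)=o(l^{-\alpha_m})$ would contradict (15). $\square$

*Remark 12.* The size conditions in Theorem 11 can be met by scaling. Let $X$ have nonempty interior and let $x^1\in\operatorname{int}X$. Use the rule $\lambda_k=\theta_k/(1+\|g^k\|)$ of [3], with any nonincreasing $\theta_k$ such that $\sum\theta_k=\infty$ and $\sum\theta_k^2<\infty$.

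Fix a rational $\varepsilon$ for $\Lambda=2$. For small rational $\rho,\varkappa>0$, put $x_0=x^1-\rho\bar x$ and use the data $\varkappa F(x-x_0)$ and $\varkappa\rho f(x-x_0)$. In the variable $(x-x_0)/\rho$, the run satisfies (3) for Example 10 with steps $\varkappa h_k$. The induction in Step 1 needs only the bound on their squares, and it gives $\|g^k\|\le1$. Thus Assumption B holds, and both lower bounds apply.

To prove matching estimates, we use the following form of Goldman–Tucker strict complementarity [15]. We write $\delta_X$ for the indicator function and $\phi^*$ for the convex conjugate.

**Proposition 13.** *Under Assumption A, translate so that $0\in\operatorname{ri}\mathrm{SOL}$. Put*

$$\phi=f-f(0)+\langle F(0),\cdot\rangle+\delta_X,\qquad Q=\{\phi\le0\},\qquad Q^*=\{\phi^*\le0\}.$$

*Then $\phi,\phi^*\ge0$ and $\gamma(z)=\phi(z)+\phi^*(-Mz)$ on $X$. The cones $U=\operatorname{cone}Q$ and $W=\operatorname{cone}Q^*$ are subspaces with $U=W^\perp$. The orthogonal projection $\Pi$ onto $U$ has algebraic entries.*

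*Proof.* Since $0$ solves (1), $\phi\ge0=\phi(0)$. Hence $\phi^*\ge0=\phi^*(0)$ and $Q^*=\partial\phi(0)$. The formula for $\gamma$ follows from skew symmetry. By Fenchel's equality, $\mathrm{SOL}=\{z\in Q:-Mz\in Q^*\}$.

Near $0$, the polyhedral function $\phi$ equals the support function of $Q^*$. Thus $U$ and $W$ are mutually polar polyhedral cones. The cone

$$L=\{z\in U:-Mz\in W\}=\operatorname{cone}\mathrm{SOL}$$

is a subspace, and so is its polar $W+MU$.

Given $w\in W$, we can therefore write $-w=w'+Mz$ with $w'\in W$ and $z\in U$. Then $-Mz=w+w'\in W$, so $z\in L$ and hence $-z\in L$. It follows that $Mz\in W$, and so $-w\in W$. Thus $W$ is a subspace.

Finally, $W$ is the direction space of $\partial\phi(0)$. It is spanned by the active constraint normals and the differences of active gradients of $f$, which are algebraic. $\square$

**Theorem 14.** *Suppose that Assumption A holds. Let $m\ge2$ and $\theta>0$, and run Algorithm 7 from any starting point with*

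$$\lambda_k=\frac{\theta k^{-\alpha_m}}{1+\|g^k\|}.$$

*For every $\eta>0$ the following hold, with constants depending on $\eta$ and on the run.*

(a) *If $n\le2m+1$, then $\|z^l-z^\infty\|=O(l^{-1/(m+1)+\eta})$.*

(b) *If $n\le2m$, $X$ is bounded, and $\chi(s)=6s(1-s)$, then $\gamma(z_\chi^l)=O(l^{-\alpha_m+\eta})$.*

*Proof.* We use the notation of Proposition 13 and argue in four steps.

*Step 1: reduction to a perturbed rotation.* Inequality (3) at $\xi=0$, monotonicity, and Lemma 9 give $\|x^{k+1}\|^2\le\|x^k\|^2+4h_k^2\|g^k\|^2$. Thus $x^k$ and $g^k$ are bounded, and

$$h_k\asymp k^{-\alpha_m},\qquad t_l\asymp l^{m/(2m+2)},\qquad\tau(t)=O(t^{-2/m}). \tag{16}$$

Let $x(t)$ be the piecewise linear curve with $x(t_{k-1})=x^k$. On $[t_{k-1},t_k)$ put $v(t)=F(0)+v^k+b^k/h_k$. By Lemma 9 and the subgradient inequality, $v$ is bounded and

$$\dot x=-Mx-v+O(h),\qquad\phi(x)+\phi^*(v)\le\langle v,x\rangle+Ch. \tag{17}$$

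Set $E=\phi(x)+\phi^*(v)+h$. Then

$$\frac d{dt}\frac{\|x\|^2}2\le-E+Ch, \tag{18}$$

so $P(t)=\int_t^\infty E$ is finite and positive, and decreases to zero.

Write $x=u+w$ with $u\in U$ and $w\in W$. Hoffman's bound [5] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. It gives

$$\|w\|+\|\Pi v\|\le\operatorname{dist}(x,Q)+\operatorname{dist}(v,Q^*)\le CE. \tag{19}$$

Thus $w$ is integrable and Lipschitz, so $w(t)\to0$.

Let $A=\Pi M|_U$, which is skew-symmetric with algebraic eigenvalues, and put $y(t)=e^{tA}u(t)$. By (17) and (19), $\|\dot y\|\le CE$. Hence $y$ has a limit $y_\infty$, and

$$\|y(t)-y(s)\|\le C|P(t)-P(s)|. \tag{20}$$

Suppose that $W\ne\{0\}$ and $\operatorname{rank}A=2m$. Then $n=2m+1$, so only (a) is at issue, and $A$ is invertible on $U$. Integrating $\dot u=-Au+O(E)$ gives $z^l=O(1/t_l)$, which proves (a) in this case. From now on we may assume that

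$$W=\{0\}\ \text{and}\ \operatorname{rank}A\le2m,\qquad\text{or}\qquad\operatorname{rank}A\le2m-2. \tag{21}$$

*Step 2: a large remaining dissipation forces an excess.* Let $B=A-M|_U$, which maps $U$ into $W$. By Proposition 13, there are finitely many $a_i\in U$ and $a_j^*\in W$ with

$$Q=\{u\in U:\langle a_i,u\rangle\le1\ \forall i\},\qquad Q^*=\{v\in W:\langle a_j^*,v\rangle\le1\ \forall j\}.$$

Let $\mathcal L$ consist of the forms $\langle a_i,\cdot\rangle$, the forms $\langle a_j^*,B\,\cdot\rangle$, and the zero form. For $y\in U$, define

$$\Gamma(y)=\max_{\ell\in\mathcal L}\sup_{s\in\mathbb R}\ell(e^{-sA}y),\qquad K=\{y\in U:\Gamma(y)\le1\}.$$

For $\bar y\in K$, the curve $\xi(t)=e^{-tA}\bar y$ satisfies $\xi\in Q$, $B\xi\in Q^*$, and $\dot\xi=-M\xi-B\xi$. Fenchel's inequality gives $\langle v,\xi\rangle\le\phi^*(v)$ and $\langle B\xi,x\rangle\le\phi(x)$, while $\langle B\xi,\xi\rangle=0$. By (17), $\frac d{dt}\|x-\xi\|^2\le C_{\bar y}h$. Therefore

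$$\|y_\infty-\bar y\|^2\le\|y(t)-\bar y\|^2+\|w(t)\|^2+C_{\bar y}\tau(t). \tag{22}$$

We claim that there is $c_2>0$ with the following property. If $t$ is large, $\tau(t)\le c_2P(t)$, and $P(t+1)\ge P(t)/2$, then

$$\Gamma(y(t'))\ge1+c_2P(t)\quad\text{for some }t'\in[t,t+1]. \tag{23}$$

Suppose not. Then there are $s_i\to\infty$ such that, with $P_i=P(s_i)$, we have $\tau(s_i)=o(P_i)$, $P(s_i+1)\ge P_i/2$, and $\Gamma(y)\le1+o(P_i)$ on $[s_i,s_i+1]$. By (19), this interval contains an $s_i'$ with $\|w(s_i')\|\le CP_i$. Since $\Gamma$ is positively homogeneous,

$$\operatorname{dist}(y(s_i'),K)=o(P_i). \tag{24}$$

Put $\Delta_i=y(s_i')-y_\infty$, which is $O(P_i)$ by (20). Integrating (18) from $s_i'$ to infinity gives $P_i/2\le C\|\Delta_i\|+o(P_i)$. Along a subsequence, therefore, $\Delta_i/P_i\to\Delta\ne0$.

Expand (22) at $s_i'$, divide by $P_i$, and pass to the limit. We get $\langle\Delta,\bar y-y_\infty\rangle\le0$ for every $\bar y\in K$. Hence

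$$\operatorname{dist}(y(s_i'),K)\ge\frac{\langle\Delta,\Delta_i\rangle}{\|\Delta\|}=(\|\Delta\|+o(1))P_i.$$

This contradicts (24) and proves the claim.

*Step 3: the excess is dissipated.* Fix $\sigma>m/2$. Suppose that (23) holds, and put $\delta=c_2P(t)$. Let $\kappa=2\sigma-1$ if $W=\{0\}$, and $\kappa=2\sigma-2$ otherwise. By (21), Lemma 5 applies with this $\kappa$.

Take $T=C\delta^{-\sigma}$ with $C$ large. For some $\ell\in\mathcal L$, the interval $[t',t'+T]$ contains at least $\delta^{-\sigma+\kappa/2}$ disjoint intervals $I$ of length $c\sqrt\delta$ on which $\ell(e^{-sA}y(t'))\ge1+\delta/2$. This count is $\delta^{-1/2}$ if $W=\{0\}$, and $\delta^{-1}$ otherwise. We show that

$$P(t')-P(t'+T)\ge c\delta. \tag{25}$$

If the left side is below a sufficiently small multiple of $\delta$, then (20) gives $\ell(u)\ge1+\delta/4$ on every $I$. There are two cases.

If $\ell=\langle a_i,\cdot\rangle$, then $\operatorname{dist}(x,Q)\ge c\delta$ on $I$, so $\int_IE\ge c\delta^{3/2}$.

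If $\ell=\langle a_j^*,B\,\cdot\rangle$, which requires $W\ne\{0\}$, then (17) and (19) give, on $I$,

$$\langle a_j^*,\dot w\rangle=\ell(u)-\langle a_j^*,v\rangle+O(\|w\|+h)\ge\delta/4-CE.$$

Multiply by the tent function of height one on $I$ and integrate by parts. This yields

$$c\delta^{3/2}\le C\delta^{-1/2}\int_I\|w\|+C\int_IE,$$

so $\int_IE\ge c\delta^2$ by (19). In both cases, summing over the intervals proves (25).

We have shown that every large $t$ satisfies

$$P(t)\le C\tau(t)\qquad\text{or}\qquad P\big(t+CP(t)^{-\sigma}\big)\le(1-c)P(t). \tag{26}$$

The second alternative includes the case $P(t+1)<P(t)/2$.

Now let $T$ be large. If the first alternative holds somewhere in $[T/2,T]$, then $P(T)=O(T^{-2/m})$ by (16). Otherwise put $s_0=T/2$ and $s_{i+1}=s_i+CP(s_i)^{-\sigma}$, and stop when $s_J\le T<s_{J+1}$. Then $P(s_i)\ge(1-c)^{i-J}P(T)$ for $i\le J$. Summing a geometric series gives $T/2\le CP(T)^{-\sigma}$. In either case,

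$$P(T)=O(T^{-1/\sigma}). \tag{27}$$

*Step 4: the averages.* Let $T=t_l$. Since $\sigma>1$, (19), (20), and (27) give

$$\int_0^T\|x(t)-e^{-tA}y_\infty\|\,dt=O(T^{1-1/\sigma}). \tag{28}$$

The function $e^{-tA}y_\infty$ is a constant plus a function with a bounded primitive. Also $z^l=T^{-1}\int_0^Tx+O(1/T)$. Hence that constant is $z^\infty$, and $\|z^l-z^\infty\|=O(T^{-1/\sigma})$. Taking $\sigma$ close to $m/2$ and using (16) proves (a).

For (b), put $\hat x=\int\chi_Tx$ and $\hat v=\int\chi_Tv$. Since $\chi_T(t)\le6t/T^2$,

$$\int\chi_TE\le\frac6{T^2}\int_0^TP=O(T^{-1-1/\sigma}).$$

Up to a constant, this integral bounds $\|z_\chi^l-\hat x\|$. By Jensen's inequality it also bounds $\phi(\hat x)+\phi^*(\hat v)$. Because $\chi_T$ vanishes at $0$ and $T$, (17) gives

$$M\hat x+\hat v=\int_0^T\chi_T'\,x+O(T^{-1-1/\sigma}).$$

The function $\chi_T'$ has mean zero, and its supremum norm and variation are $O(T^{-2})$. Integration by parts gives $\int_0^T\chi_T'e^{-tA}y_\infty\,dt=O(T^{-2})$. By (28), $M\hat x+\hat v=O(T^{-1-1/\sigma})$.

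Finally, $\phi$ is Lipschitz on $X$, and $\phi^*$ is Lipschitz because $X$ is bounded. Proposition 13 therefore gives $\gamma(z_\chi^l)=O(T^{-1-1/\sigma})$. Since $t_l^{-1-2/m}\asymp l^{-\alpha_m}$, this proves (b). $\square$

*Remark 15.* Take $m=\lfloor n/2\rfloor$ in parts (a) and $m=\lceil n/2\rceil$ in parts (b). Theorems 11 and 14, with $X$ a cube in the former, then give the table in Section 1. Thus the rate in Theorem 15 of [3] cannot have a positive exponent that is independent of the dimension. In contrast, under Assumption A with bounded $X$, the estimate in Theorem 20 of [3] can be improved beyond $l^{-1/2}$ with two running sums:

$$z_\chi^l=\frac3{t_l^2}\sum_{k\le l}(t_k^2-t_{k-1}^2)x^k-\frac2{t_l^3}\sum_{k\le l}(t_k^3-t_{k-1}^3)x^k.$$

*Remark 16.* Theorem 14 applies in particular to simultaneous projected gradient descent-ascent on every rational matrix game. Example 10 has $f\ne0$, so we do not claim sharpness within matrix games. The lower bounds concern Algorithm 7 under Assumption B, and not all first-order methods. Our proof of Theorem 14 gives no explicit constants, since it uses compactness and Schmidt's theorem.
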